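\documentclass[aps,prl,reprint]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\lettersection}[1]{\par\medskip\noindent\textbf{\textit{#1.---}}\ignorespaces}
\newtheorem{smlemma}{Lemma}[section]
\newtheorem{smtheorem}[smlemma]{Theorem}
\newenvironment{smproof}{\par\noindent\textit{Proof.}\ \ignorespaces}{\hfill$\square$\par\medskip}

\begin{document}

\title{Recursive Kernels in Quantum Reservoir Computing from Haar Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The recursive kernel of a Haar-random quantum reservoir can be derived
without evaluating Haar moments. Wang proved that the kernel of a
$D$-dimensional reservoir follows a scalar recurrence, with bias
$O(D^{-2})$ and root-mean-square error $O(D^{-1})$ at fixed history length.
We give a short, self-contained proof of the whole theorem, including its
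estimates for memory orthogonality and propagation. One integration by
parts and one induction on word length bound the mean and the second moment
together. The proof needs no Weingarten calculus, permutation counting,
free probability, or concentration inequality. Its constants are explicit
and hold in every dimension, so the recurrence also applies to histories
whose length is a small multiple of $\log D$.
\end{abstract}
\maketitle

\lettersection{Introduction}A quantum reservoir stores an input stream in
the state of a fixed quantum system and makes predictions through a trained
linear readout~\cite{Fujii}. What such a readout can learn is governed by a
temporal kernel, the overlap of the states produced by two
histories~\cite{Gross}. For large classical reservoirs, the analogous
kernels obey closed recurrences~\cite{Hermans,Dong}.

Wang~\cite{Wang} recently established such a recurrence for a quantum
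reservoir that reuses one Haar-random unitary at every step. The limit
reflects asymptotic freeness~\cite{Voiculescu91}. The error bounds are
obtained from the Weingarten formula and the asymptotics of its
coefficients~\cite{CollinsSniady}, by counting how permutations split and
join trace loops.

Another approach to Haar averages uses the loop, or Schwinger--Dyson,
equations~\cite{MakeenkoMigdal,PasturVasilchuk,Hastings,CGM}. Their
large-dimension limit is a recursion in word length that forces
freeness~\cite{Voiculescu99,AGZ}, and their multitrace form explains why
traces factorize~\cite{MakeenkoMigdal,Chatterjee}. Rates have been
extracted from them by adding concentration of measure~\cite{GuionnetNovak}
or by summing an infinite series of iterations~\cite{Hastings}. Elementary
index counting also gives explicit bounds, for commuting normal coefficients
and with an $O(D^{-1})$ estimate of the mean~\cite{Hadwin}.

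Here we prove Wang's theorem by running the word-length recursion directly
at finite dimension. The simplification lies in the induction hypothesis,
which bounds a trace multiplied by an arbitrary product of other traces.
This hypothesis reproduces itself under the loop equation and contains both
of the required moments. The loop equation is standard, and we include its
short derivation. From Ref.~\cite{Wang} we keep the decomposition of the
error and the observation that traceless factors between a unitary and its
adjoint are what make it small.

\lettersection{Model and exact kernel}We use the notation of
Ref.~\cite{Wang} and write $\tau=\Tr/D$. An input $u\in[0,1]$ is encoded in
the qubit state $|\chi(u)\rangle=\sqrt{1-u}|0\rangle+\sqrt u|1\rangle$.
Coupling this qubit to the reservoir by a unitary writer $W$ and then
discarding it defines a channel and an injection,
\begin{align}
 \Psi_u(O)&=\sum_\mu K_\mu(u)OK_\mu(u)^\dagger,\nonumber\\
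 J_u&=\Psi_u(I)-I,
 \label{eq:channel}
\end{align}
with $K_\mu(u)=(\langle\mu|\otimes I)W(|\chi(u)\rangle\otimes I)$ for
$\mu=0,1$. A router $V\in U(D)$ follows each coupling. From the initial
state $\rho_0=I/D$, the memory $M_t=D\rho_t-I$ evolves by
\begin{equation}
 M_t=V[J_{u_t}+\Psi_{u_t}(M_{t-1})]V^\dagger,\qquad M_0=0.
 \label{eq:update}
\end{equation}
A second history $v_1,v_2,\ldots$ produces $M'_t$ in the same device. The
exact kernel is $k_t=\tau(M_tM'_t)$.

\lettersection{Recursive kernel in the Haar limit}The local kernels are
\begin{align}
 a(u,v)&=\sum_{\mu,\nu}\bigl|\tau[K_\mu(u)^\dagger K_\nu(v)]\bigr|^2,
 \nonumber\\
 b(u,v)&=\tau(J_uJ_v).
 \label{eq:local}
\end{align}
With $a_t=a(u_t,v_t)$ and $b_t=b(u_t,v_t)$, they define the recursive kernel
\begin{equation}
 \kappa_t=b_t+a_t\kappa_{t-1},\qquad\kappa_0=0.
 \label{eq:recursion}
\end{equation}
Fix the writer and the two histories, and draw $V$ once from the Haar
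measure. Theorem~\ref{thm:main} of the Supplemental Material gives, for all
$D$ and $L$,
\begin{equation}
 \boxed{\begin{aligned}
 |\E k_L-\kappa_L|&\le L\,64^L/D^2,\\
 \bigl(\E|k_L-\kappa_L|^2\bigr)^{1/2}&\le4\sqrt L\,16^L/D.
 \end{aligned}}
 \label{eq:main}
\end{equation}
The same bounds hold for the two source--memory overlaps and the
propagation remainder at step $L$.

The mechanism is as follows. Call a product of $V$, $V^\dagger$, and fixed
matrices \emph{reduced} if each fixed matrix lying between a $V$ and a
$V^\dagger$, in either order, is traceless. Every error term is a sum of
traces $\tau(w)$ of reduced words. For any product $g$ of normalized traces
of words, integration by parts gives
\begin{equation}
 \E[\tau(w)g]=\sum_j\pm\,\E[\tau(w_j)g_j]+O(D^{-2}),
 \label{eq:mechanism}
\end{equation}
where each $w_j$ is a shorter reduced word and each $g_j$ is another
product of traces. Induction then yields $\E[\tau(w)g]=O(D^{-2})$. The
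choice $g=1$ controls the bias, and $g=\overline{\tau(w)}$ controls the
fluctuations.

Two remarks describe the range of Eq.~\eqref{eq:main}.

\noindent\textit{Growing histories.} Reference~\cite{Wang} treats fixed $L$
and sufficiently large $D$. Equation~\eqref{eq:main} has no dimension
threshold, and its root-mean-square bound tends to zero whenever
$L\le\alpha\log_2D$ with fixed $\alpha<1/4$.

\noindent\textit{Random writers and inputs.} The constants do not depend on
the writer or the histories. By conditioning, the bounds on $k_L-\kappa_L$
persist when these are random and jointly independent of $V$.

\lettersection{Discussion}Memory orthogonality, factorized propagation, and
self-averaging all follow from one estimate on reduced words. Reusing the
router causes no additional difficulty, because each update places its Kraus
operators between two copies of $V$ or two copies of $V^\dagger$, where no
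trace condition is needed. Our constants grow exponentially with $L$ and
are not optimized. The argument does not decide whether polynomial growth
would suffice.

\clearpage
\onecolumngrid
\setcounter{section}{0}
\setcounter{secnumdepth}{2}
\numberwithin{equation}{section}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}

\begin{center}
{\large\bfseries Supplemental Material}\\[5pt]
{\bfseries Recursive Kernels in Quantum Reservoir Computing from Haar Invariance}
\end{center}

We record the elementary bounds on the writer, prove two lemmas on words in
a Haar unitary, and deduce the theorem. Throughout, $\|\cdot\|$ is the
operator norm and a contraction is a matrix of norm at most one. The only
facts used about the Haar measure are its invariance under left
multiplication and under $V\mapsto V^\dagger$.

\section{Local bounds for injection and memory propagation}
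\label{sec:local}

We allow any number $q\ge2$ of Kraus operators in Eq.~\eqref{eq:channel},
some of which may vanish, and assume
\begin{equation}
 \sum_\mu K_\mu(u)^\dagger K_\mu(u)=I,\qquad\|J_u\|\le1.
 \label{eq:assumptions}
\end{equation}
The first condition gives $\|K_\mu(u)\|\le1$ and $\tau(J_u)=0$. It also
gives $0\preceq\Psi_u(I)\preceq qI$, so the second condition is automatic
for $q=2$. Every unitary writer of the Letter therefore satisfies both. By
the Cauchy--Schwarz inequality,
\begin{equation}
 0\le a(u,v)\le\sum_{\mu,\nu}
 \tau[K_\mu(u)^\dagger K_\mu(u)]\,\tau[K_\nu(v)^\dagger K_\nu(v)]=1.
 \label{eq:abound}
\end{equation}

\section{Reduced words and the recursive Haar kernel}

\subsection{Exact error decomposition}

Following Ref.~\cite{Wang}, define the source--memory overlaps and the
propagation remainder by
\begin{align}
 c_t&=\tau[J_{u_t}\Psi_{v_t}(M'_{t-1})],\qquad
 c'_t=\tau[\Psi_{u_t}(M_{t-1})J_{v_t}],\nonumber\\
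 r_t&=\tau[\Psi_{u_t}(M_{t-1})\Psi_{v_t}(M'_{t-1})]-a_tk_{t-1}.
 \label{eq:remainders}
\end{align}
Equation~\eqref{eq:update} gives $k_t=b_t+a_tk_{t-1}+c_t+c'_t+r_t$.
Subtracting Eq.~\eqref{eq:recursion} and iterating, we obtain
\begin{equation}
 k_t-\kappa_t=\sum_{s=1}^t(c_s+c'_s+r_s)\,a_{s+1}\cdots a_t.
 \label{eq:telescope}
\end{equation}

\subsection{Haar invariance and reduced words}

A \emph{word} of length $n\ge0$ is an expression
\begin{equation}
 w=A_0U_1A_1\cdots U_nA_n,\qquad U_j\in\{V,V^\dagger\},
\end{equation}
whose coefficients $A_j$ are deterministic contractions. It is
\emph{reduced} if $n\ge1$ and $\tau(A_j)=0$ whenever $1\le j<n$ and the
letters $U_j,U_{j+1}$ differ. No trace condition is imposed on $A_0$ or
$A_n$. A \emph{trace product} of length $m$ is a product of normalized
traces of words whose lengths sum to $m$. The empty product is $1$.

Each letter defines a cut $w=X_jY_j$ and a sign $\epsilon_j$. If $U_j=V$,
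cut immediately before it and set $\epsilon_j=1$. If $U_j=V^\dagger$, cut
immediately after it and set $\epsilon_j=-1$. The first lemma is the
standard loop equation; compare Lemma~2.3 of Ref.~\cite{CGM} and Sec.~II\,A
of Ref.~\cite{Hastings}.

\begin{smlemma}[Integration by parts]
\label{lem:loop}\upshape
Let $V$ be Haar distributed on $U(D)$. For every word $w$ of length $n$ and
every trace product $g$ of length $m$,
\begin{equation}
 \Bigl|\sum_{j=1}^n\epsilon_j\,\E[\tau(X_j)\tau(Y_j)g]\Bigr|\le\frac m{D^2}.
 \label{eq:loop}
\end{equation}
\end{smlemma}

\begin{smproof}
For a fixed matrix $H$ and a polynomial $f$ in the entries of $V$ and
$V^\dagger$, define $\partial_Hf$ by the product rule and
\[
 \partial_HV=HV,\qquad\partial_HV^\dagger=-V^\dagger H.
\]
If $H$ is anti-Hermitian, $\partial_Hf$ is the derivative of
$f(e^{\theta H}V)$ at $\theta=0$, so invariance gives $\E\,\partial_Hf=0$.
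Since $\partial_Hf$ is complex linear in $H$, this holds for every $H$.

Take $H=|x\rangle\langle y|$ and $f=w_{xy}\,g$. From
$\partial_Hw=\sum_j\epsilon_jX_jHY_j$ we get
$\partial_Hw_{xy}=\sum_j\epsilon_j(X_j)_{xx}(Y_j)_{yy}$. Summing over $x,y$
and using $\sum_{x,y}w_{xy}|x\rangle\langle y|=w$ yields
\begin{equation}
 D^2\sum_{j=1}^n\epsilon_j\,\E[\tau(X_j)\tau(Y_j)g]
 =-\E\bigl[(\partial_Hg)|_{H=w}\bigr].
 \label{eq:exactloop}
\end{equation}
The quantity $(\partial_Hg)|_{H=w}$ has $m$ terms, one for each letter of
$g$. Up to sign, each is a product of normalized traces of contractions, so
it has modulus at most one.
\end{smproof}

\begin{smlemma}[Reduced words have small traces]
\label{lem:reduced}\upshape
For every reduced word $w$ of length $n$ and every trace product $g$ of
length $m$,
\begin{equation}
 \bigl|\E[\tau(w)g]\bigr|\le\frac{2^{n-1}(n+m)}{D^2}.
 \label{eq:reduced}
\end{equation}
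\end{smlemma}

\begin{smproof}
We use induction on $n$, for all $g$ at once. Cyclicity of the trace lets us
absorb $A_0$ into $A_n$. Exchanging $V$ and $V^\dagger$ in both $w$ and $g$
if necessary, we may then assume that $w=VA_1U_2\cdots U_nA_n$. Thus
$X_1=I$ and $Y_1=w$, and the term $j=1$ of Eq.~\eqref{eq:loop} is
$\E[\tau(w)g]$. This settles $n=1$. For $j\ge2$,
\[
 \tau(X_j)=
 \begin{cases}
 \tau(VA_1\cdots U_{j-1}A_{j-1}),&U_j=V,\\
 \tau(A_1U_2\cdots U_{j-1}A_{j-1}),&U_j=V^\dagger,
 \end{cases}
\]
because in the second case the outer $V$ and $V^\dagger$ cancel under the
trace. If $j=2$ and $U_2=V^\dagger$, this is $\tau(A_1)=0$. Otherwise it is
the trace of a reduced word of length at most $j-1$.

Apply the induction hypothesis to that word and the trace product
$\tau(Y_j)g$. Their lengths sum to at most $n+m$, so the $j$th term of
Eq.~\eqref{eq:loop} has modulus at most $2^{j-2}(n+m)/D^2$. Hence
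\[
 D^2\bigl|\E[\tau(w)g]\bigr|
 \le m+(n+m)\sum_{j=2}^n2^{j-2}\le2^{n-1}(n+m),
\]
which completes the induction.
\end{smproof}

\subsection{Finite-dimensional bias and fluctuations}

\begin{smtheorem}[Wang's finite-history theorem, with explicit constants]
\label{thm:main}\upshape
Fix two input histories and Kraus operators satisfying
Eq.~\eqref{eq:assumptions}. Let $M_t,M'_t$ evolve from $M_0=M'_0=0$ by
Eq.~\eqref{eq:update}, with the same Haar unitary $V\in U(D)$ at all steps.
For all $D,t\ge1$ and each $\xi\in\{c_t,\ c'_t,\ r_t,\ k_t-\kappa_t\}$,
\begin{equation}
 |\E\,\xi|\le\frac{t\,(4q)^{2t}}{D^2},\qquad
 \E|\xi|^2\le\frac{16\,t\,(2q)^{4t}}{D^2}.
 \label{eq:theorem}
\end{equation}
In particular, at fixed $q$ the three local remainders have means and second
moments $O_t(D^{-2})$, and
\begin{equation}
 |\E k_L-\kappa_L|=O_L(D^{-2}),\qquad
 \bigl(\E|k_L-\kappa_L|^2\bigr)^{1/2}=O_L(D^{-1}),\qquad
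 \operatorname{Var}(k_L)=O_L(D^{-2}),
\end{equation}
uniformly in the writer and the prescribed histories.
\end{smtheorem}

\begin{smproof}
We write each $\xi$ as a sum of normalized traces of reduced words and count
the terms.

The memory $M_t$ is a sum of $1+q+\cdots+q^{t-1}<q^t$ reduced words of the
form $V\cdots V^\dagger$, each of length at most $2t$. Indeed, an update
adds the word $VJ_{u_t}V^\dagger$, which is reduced because
$\tau(J_{u_t})=0$. It also replaces each earlier word $w$ by the $q$ words
$VK_\mu wK_\mu^\dagger V^\dagger$, whose new coefficients lie between equal
letters. The same description applies to $M'_t$.

Multiplying a reduced word at either end by a deterministic contraction
leaves it reduced. Thus $c_t$ and $c'_t$ are each sums of at most $q^t$
traces of reduced words of length at most $2t-2$.

For $r_t$, put $M=M_{t-1}$ and $M'=M'_{t-1}$. Given a Kraus pair $(\mu,\nu)$,
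let $C=K_\mu(u_t)^\dagger K_\nu(v_t)$ and $C_0=C-\tau(C)I$. This pair
contributes
\begin{equation}
 \tau(MCM'C^\dagger)-|\tau(C)|^2\tau(MM')
 =\tau(MC_0M'C^\dagger)+\tau(C)\,\tau(M'C_0^\dagger M)
 \label{eq:split}
\end{equation}
to $r_t$. In both terms on the right, the matrix between the memories is
twice a traceless contraction. Expanding the memories therefore produces
only reduced words, each counted twice, with the scalar $\tau(C)$ absorbed
into an end coefficient. So $r_t$ is a sum of at most
$q^2\cdot4q^{2(t-1)}=4q^{2t}$ traces of reduced words of length at most
$4t-4$.

The weights in Eq.~\eqref{eq:telescope} lie in $[0,1]$ by
Eq.~\eqref{eq:abound} and can be absorbed in the same way. In all four
cases, then,
\[
 \xi=\sum_{i=1}^N\tau(w_i),\qquad
 N\le\sum_{s=1}^t6q^{2s}\le8q^{2t},
\]
with reduced words $w_i$ of length at most $\ell=4t-4$.
Lemma~\ref{lem:reduced}, applied with $g=1$ and with
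$g=\tau(w_{i'}^\dagger)=\overline{\tau(w_{i'})}$, gives
\[
 |\E\,\xi|\le\frac{N\ell\,2^{\ell-1}}{D^2},\qquad
 \E|\xi|^2=\sum_{i,i'}\E[\tau(w_i)\tau(w_{i'}^\dagger)]
 \le\frac{N^2\ell\,2^{\ell}}{D^2}.
\]
Since $\ell\,2^\ell\le t\,16^t/4$, Eq.~\eqref{eq:theorem} follows. Finally,
$\operatorname{Var}(k_L)\le\E|k_L-\kappa_L|^2$ because $\kappa_L$ does not
depend on $V$.
\end{smproof}

Setting $q=2$ gives Eq.~\eqref{eq:main}. Markov's inequality then gives the
tail estimate of Ref.~\cite{Wang} with an explicit constant,
\begin{equation}
 \Pr\{|k_L-\kappa_L|\ge\varepsilon\}\le\frac{16\,L\,256^L}{D^2\varepsilon^2}.
\end{equation}

An exact example, not needed for the proof, checks the signs in
Eq.~\eqref{eq:exactloop}. For traceless contractions $A,A',C$, let
$w=VAV^\dagger C$ and $w'=VA'V^\dagger C^\dagger$. Applying
Eq.~\eqref{eq:exactloop} first to $ww'$ with $g=1$, and then to $w$ with
$g=\tau(w')$, gives
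\[
 \E\,\tau(ww')=-\E[\tau(w)\tau(w')]
 =\frac{\E\,\tau(ww')-\tau(AA')\tau(CC^\dagger)}{D^2},
\]
where we used $\E[VA'AV^\dagger]=\tau(AA')I$. For $D>1$ it follows that
$\E\,\tau(ww')=-\tau(AA')\tau(CC^\dagger)/(D^2-1)$. This is the
second-update correction computed in Ref.~\cite{Wang} from Weingarten
coefficients.

\end{document}
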